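# Reliable Inference of Inversions from Unlabelled Output Trees Takes Quasi-Polynomially Many Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the inference of an inversion transduction grammar of which everything is known except $n$ bits, saying which binary operators swap their arguments. Each output shows its tree shape but not the operator names. For reliable learners, which may abstain but never err, the optimal worst-case number of abstentions on inputs shorter than $\ell$ is exactly $\sum_{j=1}^{\lfloor\log_4\ell\rfloor}\binom nj$. The lower bound is unconditional, and the upper bound is attained with polynomial update time. If outputs retain the operator names, $n$ abstentions suffice. Assuming local pseudorandom generators of arbitrary polynomial stretch, efficient distribution-free learners need superpolynomially many examples even when allowed to guess. All our targets belong to the class learned by Clark (2011), and for each $n$ they share a single kernel.

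## 1. Introduction

A learner of translations has several things to discover: the structure of the input, the translations of individual words, and the order in which the translated parts are assembled. Inversion transduction grammars (ITGs) (Wu, 1997) reduce the last of these to one binary choice per rule. Two adjacent constituents either keep their order or exchange it.

Subsequential functions can be identified in the limit (Oncina et al., 1993). Clark (2011) extended this, with polynomial update time, to the class $\mathcal T_{fk}$ of ITG functions with a finite kernel. He asks for better control of the amount of data required, and sets aside distribution-free learning because finite automata are already hard to learn (Kearns & Valiant, 1994). That obstacle comes from unknown states. It leaves open whether a polynomial guarantee on arbitrary data becomes possible once the learner has a parser, a dictionary and a kernel, so that only the reordering remains.

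In this paper we determine the cost of this remaining task. We even let the learner see the shape of the output tree, withholding only its internal labels. Suppose there are $n$ unknown orientations and all inputs are shorter than $\ell$. A learner that never gives a wrong translation can be forced to abstain

$$\Phi(n,k)=\sum_{j=1}^{k}\binom nj \quad\text{times, where } k=\lfloor\log_4\ell\rfloor ,$$

whatever its computational power. We give an algorithm with polynomial update time that never abstains more often. Thus the cost is quadratic in $n$ for inputs with 8 leaves, cubic for 32 leaves, and is not bounded by any polynomial in $n$ and $\ell$. With labelled output trees it is at most $n$.

The lower bound applies to Clark's method of keeping every rule until the data refute it. We also treat polynomial-time learners that may guess and may use any representation. If local pseudorandom generators of arbitrary polynomial stretch exist, such learners have no polynomial bound on mistakes or on distribution-free sample size. Under a conjecture of Applebaum and Lovett (2016), their optimal sample size, for large fixed $\ell$ and growing $n$, is $n^{\Theta(\log\ell)}$.

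These are worst-case results. A helpful teacher could convey any of our targets in $n$ examples.

## 2. Definitions

The input alphabet consists of two *leaves* $0,1$ and the binary operators $\circ_1,\dots,\circ_n,\circ_{\mathsf s},\circ_{\mathsf r}$. The output alphabet consists of $0$, $1$ and a single operator $\circ$. A *term* is a well-formed expression in prefix notation. We identify it with its tree and write $\circ_i(t,u)$ for the string $\circ_i tu$. A term $t$ with $\mathrm{lv}(t)$ leaves has length $|t|=2\,\mathrm{lv}(t)-1$. The empty string is $\lambda$. Arithmetic on bits is modulo 2.

Given $\theta\in\{0,1\}^n$, put $\theta_{\mathsf s}=0$ and $\theta_{\mathsf r}=1$, so that one operator is known to be straight and one is known to reverse. Define

$$T_\theta(0)=0,\qquad T_\theta(1)=1,\qquad T_\theta(\circ_i(t_0,t_1))=\circ\big(T_\theta(t_{\theta_i}),\,T_\theta(t_{1+\theta_i})\big).$$

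Our targets are these $2^n$ functions. Their common domain is known, so we ignore inputs that are not terms. Each node of $t$ has an *image* in $T_\theta(t)$, but the learner is not told this correspondence.

An *online learner* knows $n$ and receives a sequence of terms. For each term it proposes a translation or abstains, and is then shown the correct translation. It has *polynomial update time* if each step takes time polynomial in $n$ and the total size of the data so far. It is *reliable* if it never proposes a wrong translation, for any target and sequence (Rivest & Sloan, 1988; Li et al., 2008).

As a running example, take

$$t_\wedge=\circ_1\Big(\circ_{\mathsf s}\big(\circ_{\mathsf s}(0,1),\circ_1(1,0)\big),\ \circ_2\big(\circ_{\mathsf s}(0,1),\circ_1(0,1)\big)\Big).$$

Its translation is always a complete binary tree of depth three, with the following leaves.

| $\theta_1\theta_2$ | leaves of $T_\theta(t_\wedge)$ |
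|---|---|
| 00 | 0110 0101 |
| 01 | 0110 0101 |
| 10 | 0110 0101 |
| 11 | 1001 0101 |

The translation reveals $\theta_1\wedge\theta_2$ and nothing else.

## 3. Principles

The result rests on two facts that meet at the same length. A term of length $4^k-1$ can impose an arbitrary constraint on $k$ orientations. Conversely, the constraint imposed by any term shorter than $4^{k+1}-1$ can be expressed by equations of degree at most $k$.

We begin by generalising the example. It is easy to build a term whose translation begins with the value of a given function: store the truth table in a complete tree, and let the inversions bring the appropriate entry to the front. The other entries, however, may disclose $\theta$. We therefore store each entry in a subterm that erases it unless it arrives at the front.

**Lemma 1.** *For $1\le k\le n$ there are output terms $W_0,W_1$, depending only on $k$ and having leftmost leaves $0,1$ respectively, with the following property. For every Boolean function $f$ of $k$ coordinates of $\theta$, there is a term $t_f$ of length $4^k-1$ such that*

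$$T_\theta(t_f)=W_{f(\theta)}\quad\text{for all }\theta .$$

*The terms $t_f,W_0,W_1$ can be computed in polynomial time from the coordinates and the truth table.*

*Proof.* We may assume that the coordinates are $1,\dots,k$. Write $\theta'=(\theta_1,\dots,\theta_{k-1})$. For $c,p\in\{0,1\}^{k-1}$ and a bit $b$, we define input terms $e_j(c,b)$ and output terms $E_j(p,b)$. Put $e_k(c,b)=E_k(p,b)=b$, and for $1\le j<k$ put

$$\begin{aligned}
e_j(c,0)&=\circ_{\mathsf s}\big(e_{j+1}(c,0),\ e_{j+1}(c,1)\big),\\
e_j(c,1)&=\circ_j\big(e_{j+1}(c,1+c_j),\ e_{j+1}(c,c_j)\big),\\
E_j(p,b)&=\circ\big(E_{j+1}(p,b'),\ E_{j+1}(p,1+b')\big),\quad\text{where } b'=b(1+p_j).
\end{aligned}$$

Downward induction on $j$ gives

$$T_\theta(e_j(c,b))=E_j(c+\theta',b). \tag{1}$$

Indeed, for $b=0$ the child that comes first in the output carries the bit $0$, and for $b=1$ it carries $1+c_j+\theta_j$. In both cases this is $b'$ for $p=c+\theta'$, and the other child carries $1+b'$.

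If $p_j=1$, then $E_j(p,0)=E_j(p,1)$. Equality at one index implies equality at the preceding index. Hence

$$E_1(p,0)=E_1(p,1)\quad\text{whenever }p\ne0. \tag{2}$$

For $p=0$ we always have $b'=b$, so the leftmost leaf of $E_1(0,b)$ is $b$.

Next let

$$g(c)=\circ_i\big(e_1(c,f(c,0)),\ e_1(c,1+f(c,0))\big),$$

where $i=k$ if $f(c,0)\ne f(c,1)$, and $i=\mathsf s$ otherwise. In either case $f(c,0)+\theta_i=f(c,\theta_k)$. Writing $G(p,b)=\circ(E_1(p,b),E_1(p,1+b))$, we obtain from (1) that

$$T_\theta(g(c))=G\big(c+\theta',\,f(c,\theta_k)\big).$$

Finally, take a complete binary tree of depth $k-1$ whose successive levels carry $\circ_1,\dots,\circ_{k-1}$. Put $g(c)$ at address $c$, where $0$ means left and $1$ means right, and call the result $t_f$. It is a complete tree of depth $2k-1$, so its length is $4^k-1$.

Address $p$ of $T_\theta(t_f)$ holds the translation of $g(p+\theta')$, namely $G(p,f(p+\theta',\theta_k))$. For $p\ne0$ this equals $G(p,0)$ by (2). For $p=0$ it is $G(0,f(\theta))$. We can therefore let $W_b$ be the tree with $G(0,b)$ at address $0$ and $G(p,0)$ at every other address $p$. The definitions give the claimed algorithm. □

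For $k=2$ and $f=\theta_1\wedge\theta_2$, the construction gives $t_\wedge$.

For the converse, we need a way of naming nodes that depends on few orientations, even in a deep tree. The *type* of a leaf is its letter. The type of an internal node is $<$, $=$ or $>$, according as its left child has fewer, equally many or more leaves than its right child. Nodes of type $=$ are *balanced*.

The root has the *name* $\lambda$. If a balanced node has name $\beta$, its left and right children have names $\beta\mathsf L$ and $\beta\mathsf R$. If an unbalanced internal node has name $\beta$, its larger and smaller children have names $\beta{+}$ and $\beta{-}$. Distinct nodes have distinct names. The *signature* of a node is its name followed by its type, and $\mathrm{Sig}(w)$ is the set of signatures in $w$. The *rank* of a signature is the number of its symbols that belong to $\{\mathsf L,\mathsf R,<,>\}$.

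We regard Boolean functions of $z\in\{0,1\}^n$ as multilinear polynomials over $\mathbb F_2$. For an input term $u$, let $F_{u,\alpha}(z)$ be $1$ if $\alpha\in\mathrm{Sig}(T_z(u))$, and $0$ otherwise. Call $\alpha$ a *candidate* for $u$ if this polynomial is nonzero.

**Lemma 2.** *Every candidate $\alpha$ for $u$ satisfies*

$$\deg F_{u,\alpha}\le\mathrm{rank}(\alpha)\le\log_2\mathrm{lv}(u).$$

*The candidates and their polynomials, written as lists of monomials, can be computed in polynomial time.*

*Proof.* Each step $\mathsf L$ or $\mathsf R$ halves the number of leaves, and a node of type $<$ or $>$ has more than two leaves. This gives the second inequality.

For a node $\nu$ of $u$, let $\sigma_\nu(z)$ be the signature of its image in $T_z(u)$. Inversions preserve the number of leaves below each node. So changing $z$ can only exchange $\mathsf L$ with $\mathsf R$, or $<$ with $>$, in $\sigma_\nu(z)$, and each such symbol is determined by the orientation of one operator. The rank $r$ of $\sigma_\nu(z)$ is therefore constant, and $\sigma_\nu$ depends on at most $r$ coordinates. Since names are distinct,

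$$F_{u,\alpha}(z)=\sum_\nu \mathbf 1[\sigma_\nu(z)=\alpha].$$

Each nonzero summand depends on at most $\mathrm{rank}(\alpha)$ coordinates, which proves the first inequality. To compute the polynomials, enumerate for each $\nu$ the at most $2^r\le\mathrm{lv}(u)$ assignments to its relevant coordinates. □

We can halve this degree by meeting in the middle. We perform the lower inversions on the input, undo the upper inversions on the output, and equate the results.

Let $t$ be a term other than a leaf, and put $k=k(t)=\lfloor\log_4(|t|+1)\rfloor\ge1$. A node $\mu$ of $t$ is a *cut node* if its parent is balanced and it has exactly $k$ balanced proper ancestors. Write $t_\mu$ for its subterm and $\beta_\mu(z)$ for the name of its image in $T_z(t)$.

Let $y$ assign a bit $y_\alpha$ to each candidate for $t$, and put $y_\alpha=0$ for all other strings. Define $\mathrm{Eq}(t,y)$ to consist of the following polynomials in $z$. For each candidate $\alpha$ with fewer than $k$ symbols from $\{\mathsf L,\mathsf R\}$, it contains

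$$F_{t,\alpha}(z)+y_\alpha. \tag{3}$$

For each cut node $\mu$ and each nonempty suffix $\alpha$ of a candidate, it contains

$$F_{t_\mu,\alpha}(z)+\sum_\beta \mathbf 1[\beta_\mu(z)=\beta]\;y_{\beta\alpha}. \tag{4}$$

For a translation $w$ of $t$, let $y^w$ be the indicator of $\mathrm{Sig}(w)$.

**Lemma 3.** *For every $\theta$ and $y$ the following hold.*

1. *Every member of $\mathrm{Eq}(t,y)$ has degree at most $k(t)$.*
2. *If $w=T_\theta(t)$, every member of $\mathrm{Eq}(t,y^w)$ vanishes at $\theta$.*
3. *If every member of $\mathrm{Eq}(t,y)$ vanishes at $\theta$, then $T_\theta(t)$ can be read from $y$ in polynomial time, without knowing $\theta$.*

*Proof.* For the first claim, the signatures in (3) have rank at most $k$, so Lemma 2 applies. The definition of $k$ gives $\mathrm{lv}(t)<2^{2k+1}$. A cut node therefore satisfies $\mathrm{lv}(t_\mu)\le \mathrm{lv}(t)/2^k<2^{k+1}$, and by Lemma 2 the first term of (4) has degree at most $k$. The sum in (4) depends only on the orientations at the $k$ balanced ancestors of $\mu$, so it too has degree at most $k$.

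For the second claim, (3) vanishes by definition. The nodes of $w$ whose names begin with $\beta_\mu(\theta)$ form the subtree $T_\theta(t_\mu)$. Thus $\beta_\mu(\theta)\alpha\in\mathrm{Sig}(w)$ exactly when $\alpha\in\mathrm{Sig}(T_\theta(t_\mu))$, and (4) vanishes.

For the third, let $w=T_\theta(t)$, let $\gamma$ name a node of $w$, and let $\tau$ be any type. We show that $y_{\gamma\tau}=1$ exactly when $\tau$ is the type of that node. There are three cases.

- If $\gamma\tau$ is not a candidate, both statements are false.
- If it is a candidate with fewer than $k$ symbols from $\{\mathsf L,\mathsf R\}$, the assertion follows from (3).
- Otherwise write $\gamma=\beta\delta$, where $\beta$ ends at the $k$th such symbol. Then $\beta=\beta_\mu(\theta)$ for some cut node $\mu$. Evaluating (4) at $\theta$ with $\alpha=\delta\tau$ gives $y_{\gamma\tau}=F_{t_\mu,\delta\tau}(\theta)$, as required.

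So $y$ tells us the type of any node of $w$ whose name we know. The type of an internal node determines the names and order of its children. Starting from $\lambda$, we recover all of $w$. □

## 4. Algorithm

The learner stores a basis of a vector space $V$ of polynomials known to vanish at the target. It answers when the equations for some $y$ already lie in this space.

**Algorithm 1** Predict translations

```
V := {0}
for each input term t do
    if t is a leaf then
        answer t
    else if Eq(t, y) ⊆ V for some y then
        answer the term read from y, as in Lemma 3
    else
        abstain, and receive the translation w
        V := span(V ∪ Eq(t, y^w))
    end if
end for
```

No search over $y$ is needed. By Lemma 2, and because $\beta_\mu$ depends on at most $k(t)$ coordinates, the polynomials (3) and (4) can be written out in polynomial time. Their coefficients are affine functions of $y$. Membership in $V$ is a linear condition on those coefficients, so Gaussian elimination finds a suitable $y$ or shows that none exists. Only monomials occurring in these polynomials or in the stored basis need be represented. The update time is therefore polynomial, and the algorithm need not know $\ell$.

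For instance, suppose that $V=\{0\}$ and $t=\circ_1(0,1)$. Both leaves are cut nodes. With $\alpha=0$ they give

$$1+(1+z_1)y_{\mathsf L0}+z_1y_{\mathsf R0}\qquad\text{and}\qquad(1+z_1)y_{\mathsf R0}+z_1y_{\mathsf L0}.$$

These cannot both be the zero polynomial, so the learner abstains. If it is then shown $\circ(1,0)$, it adds $1+z_1$ to $V$.

## 5. Target class

We now place our targets within the class of Clark (2011), recalling the definitions we need.

An ITG has rules $A\to[BC]$, $A\to\langle BC\rangle$ and $A\to a/u$. If $B$ derives $(b,v)$ and $C$ derives $(c,w)$, the first two rules derive $(bc,vw)$ and $(bc,wv)$ respectively. The third derives $(a,u)$.

Relative to a transduction $T$, a *primal* nonterminal $\|a,u\|$ denotes $\{(a,u)\}$, and a *dual* nonterminal $\|a,b,u,v\|$ denotes $\{(c,w):(acb,uwv)\in T\}$. The start symbol is $S=\|\lambda,\lambda,\lambda,\lambda\|$. Terminal rules use the pairs that index the primal nonterminals. A rule is *valid* if the set denoted by its left side includes the set denoted by its right side. Valid rules generate only pairs in $T$ (Clark, 2011, Lemma 2). A *kernel* is a set of nonterminals whose valid rules generate all of $T$, and $\mathcal T_{fk}$ consists of the functions with a finite kernel.

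**Lemma 4.** *For each $n$, the functions $T_\theta$ have a common kernel with three dual and $n+4$ primal nonterminals.*

*Proof.* Take $S$ and $P_e=\|\circ_e,\lambda,\circ,\lambda\|$ for $e\in\{\mathsf s,\mathsf r\}$, together with $\|0,0\|$, $\|1,1\|$ and $O_i=\|\circ_i,\circ\|$ for every operator. As $t,u$ range over terms, $P_{\mathsf s}$ denotes the pairs $(tu,T_\theta(t)T_\theta(u))$ and $P_{\mathsf r}$ denotes the pairs $(tu,T_\theta(u)T_\theta(t))$. Hence the rules

$$S\to0/0,\qquad S\to1/1,\qquad P_{\mathsf s}\to[SS],\qquad P_{\mathsf r}\to\langle SS\rangle,\qquad S\to[O_iP_e]\ \text{ for }\theta_i=\theta_e$$

are valid. By induction on terms they generate $T_\theta$. □

Any learner whose grammar always generates a superset of the target yields a reliable learner: answer when the grammar offers exactly one translation, and otherwise abstain.

Clark's Algorithm 2 is of this kind once it has a kernel and the terminal rules. Whenever it fails to generate a positive example, it adopts all primal and dual nonterminals occurring in the positive data. It includes the terminal rules attested by the data, and removes a branching rule only when the data show it to be invalid. Present it first with the inputs

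$$0,\quad 1,\quad \circ_{\mathsf s}(0,0),\quad \circ_{\mathsf r}(0,0),\quad \circ_1(0,0),\ \dots,\ \circ_n(0,0). \tag{5}$$

Their translations do not depend on $\theta$. The last contains a new symbol, so it causes the algorithm to adopt the kernel of Lemma 4. From then on its grammar contains all the rules in that proof.

## 6. Correctness and optimality

We can now prove the main result.

**Theorem 1.** *Let $n\ge1$, $\ell\ge2$ and $k=\lfloor\log_4\ell\rfloor$. Algorithm 1 is reliable, has polynomial update time, and abstains at most $\Phi(n,k)$ times on any sequence of terms shorter than $\ell$. There are a target and a sequence of such terms on which every reliable learner abstains $\Phi(n,k)$ times.*

*Proof.* The update time was established in Section 4. By part 2 of Lemma 3, every member of $V$ vanishes at the target $\theta$. By part 3, every answer is therefore correct.

When the algorithm abstains, $\mathrm{Eq}(t,y)\not\subseteq V$ for every $y$, including $y^w$. Each abstention thus increases $\dim V$. Since $|t|<\ell$ implies $k(t)\le k$, part 1 confines $V$ to the multilinear polynomials of degree at most $k$ that vanish at $\theta$. This space has dimension $\sum_{j=0}^k\binom nj-1=\Phi(n,k)$.

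For the lower bound, list the nonempty sets $A\subseteq\{1,\dots,n\}$ of size at most $k$, with larger sets first. Lemma 1 gives a term $t_A$ for the function $\bigwedge_{i\in A}\theta_i$, of length $4^{|A|}-1<\ell$. Present these terms in order, with target $\theta=0$.

Consider the step at which $t_A$ arrives, and let $\chi$ be the indicator vector of $A$. No earlier set $B$ is contained in $A$, so $T_\chi(t_B)=T_0(t_B)$ for all earlier examples. But $T_\chi(t_A)\ne T_0(t_A)$. Any answer would be wrong for one of two targets that produce the same history. The learner must therefore abstain on all $\Phi(n,k)$ terms. □

In particular, if we present (5) and then this sequence, Clark's algorithm offers more than one translation for every $t_A$ when it arrives. The same holds for any refinement whose grammars, after (5), always contain the target.

Nor does the difficulty depend on the order of presentation. Let $1\le k\le n$, keep the target $0$, and draw uniformly from the terms $t_A$ with $|A|=k$. None of these sets contains another, so a reliable learner must abstain on each one it has not seen. After $N$ examples it still abstains with probability at least $1-N/\binom nk$.

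The cost comes from the missing labels. Let $T'_\theta$ be defined like $T_\theta$, except that it copies each $\circ_i$ to the output.

**Proposition 1.** *The functions $T'_\theta$ have a reliable learner with polynomial update time that abstains at most $n$ times, whatever the input lengths.*

*Proof.* Allow all $n+2$ orientations to vary. Then $T'_z(T'_{z'}(t))=T'_{z+z'}(t)$, so $\mathbb F_2^{n+2}$ acts on terms. Consequently $K(t,u)=\{z:T'_z(t)=u\}$ is empty or an affine space.

If the roots of $t$ and $u$ differ, it is empty. If they are the same leaf, it is the whole space. For $t=\circ_i(t_0,t_1)$ and $u=\circ_i(u_0,u_1)$ we have

$$K(t,u)=\bigcup_{b\in\{0,1\}}\Big(\{z:z_i=b\}\cap K(t_b,u_0)\cap K(t_{1+b},u_1)\Big).$$

This union equals its affine hull. Hence $K(t,u)$ can be computed by linear algebra and dynamic programming over pairs of nodes.

The learner maintains an affine space $Z$, initially given by $z_{\mathsf s}=0$ and $z_{\mathsf r}=1$. On input $t$ it picks $z\in Z$, and answers $T'_z(t)$ if $Z\subseteq K(t,T'_z(t))$. Otherwise it abstains and intersects $Z$ with $K(t,w)$, where $w$ is the correct translation. The target stays in $Z$, and every abstention lowers its dimension, which starts at $n$. □

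We return to $T_\theta$ and consider learners that may guess. Without a time limit, a plurality vote over the consistent targets makes at most $n$ mistakes, by the halving argument (Littlestone, 1988). Any superpolynomial lower bound must therefore be computational.

A *$k$-local generator* with $M=M(n)$ outputs, where $M$ is polynomially bounded, is a distribution over lists $(f_1,\dots,f_M)$. Each $f_j$ is a Boolean function of $k$ coordinates of $\theta$, given by those coordinates and a truth table. The generator is *$\varepsilon$-secure* if every probabilistic polynomial-time algorithm, given the list, has advantage at most $\varepsilon$ for all large $n$ in distinguishing $(f_1(\theta),\dots,f_M(\theta))$, with $\theta$ uniform, from $M$ uniform bits.

**Assumption A.** For every integer $s\ge2$ there are a constant $k$ and a $\frac13$-secure $k$-local generator with $n^s$ outputs.

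**Assumption B.** Assumption A holds with $k=O(s)$.

Assumption A is implied by the main assumption of Daniely and Vardi (2021). Assumption B is implied by the conjecture of Applebaum and Lovett (2016) on the XOR-MAJ predicate applied to randomly chosen coordinates. In the form quoted by Daniely and Vardi, that conjecture allows $k=41s+1$.

A *predictor* requests $N=N(n)$ independent examples from an unknown distribution on terms, and then translates one further independent term. Its *accuracy* is the overall probability that this translation is correct.

An online learner that errs or abstains at most $D$ times gives a predictor of accuracy at least $1-D/(N+1)$. To see this, run it on the first $j$ examples, with $j$ uniform in $\{0,\dots,N\}$, and then on the test term. The failure probability is its expected fraction of failures in $N+1$ independent rounds. In particular, Algorithm 1 reaches accuracy $9/10$ from $10\,\Phi(n,\lfloor\log_4\ell\rfloor)$ examples.

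**Theorem 2.** *Suppose there is an $\varepsilon$-secure $k$-local generator with $M$ outputs. For every polynomial-time predictor using $N$ examples, and all large $n$, there are a target $T_\theta$ and a distribution on the terms $t_f$ of length $4^k-1$ for which the accuracy is at most $\frac12+\varepsilon+N/M$.*

*Proof.* We build a distinguisher. Given $(f_1,\dots,f_M)$ and $x\in\{0,1\}^M$, draw indices $j_1,\dots,j_N,j$ independently and uniformly. Give the predictor the examples $(t_{f_{j_a}},W_{x_{j_a}})$ and the test term $t_{f_j}$, enforcing its time bound. Accept if it answers $W_{x_j}$.

Suppose $x$ is uniform. Except with probability at most $N/M$, the index $j$ is new, and then $x_j$ is independent of everything the predictor sees. Since $W_0\ne W_1$, we accept with probability at most $\frac12+N/M$.

Suppose instead that $x=(f_1(\theta),\dots,f_M(\theta))$. By Lemma 1, the predictor receives independent examples of $T_\theta$, drawn from the same distribution as the test term. We accept with probability equal to its accuracy, averaged over the list and $\theta$. By security this average is at most $\frac12+N/M+\varepsilon$ for all large $n$, so some list and some $\theta$ satisfy the bound. □

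**Corollary 1.** *Under Assumption A, for every integer $s\ge2$ there is a constant $\ell$ such that the following hold on terms shorter than $\ell$.*

1. *Every polynomial-time predictor with accuracy at least $9/10$ for all targets and distributions needs at least $n^s/15$ examples, for all large $n$.*
2. *Every online learner with polynomial update time errs or abstains at least $n^s/144$ times in the worst case, for all large $n$.*

*Under Assumption B we can take $\log\ell=O(s)$.*

*Proof.* Apply Theorem 2 with $\ell=4^k$, $M=n^s$ and $\varepsilon=1/3$. The first claim follows from $\frac9{10}\le\frac56+N/M$.

For the second, convert the learner into a predictor with $N=\lfloor M/12\rfloor$. For some target and distribution its accuracy is at most $11/12$. Its worst-case number of failures $D$ therefore satisfies $D\ge(N+1)/12\ge M/144$.

Under Assumption B, $\log_2\ell=2k=O(s)$. □

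Since $s$ is arbitrary, Assumption A excludes every bound polynomial in $n$ and $\ell$. Under Assumption B, the exponent achieved by Algorithm 1 is optimal up to a constant factor among polynomial-time learners.

The second claim also covers learners that output ITGs, functional or not, if a failure is counted whenever the grammar does not assign exactly the correct translation. On the terms of Theorem 2, we can parse the pair $(t,W_0)$ in polynomial time, and predict $W_0$ if it is generated and $W_1$ otherwise.

## 7. Discussion

We know of no earlier superpolynomial lower bound for learning orientations alone. The closest work concerns tree transducers. Mayer et al. (2017) prove that consistency is NP-complete for one-state, order-preserving tree-to-string transducers with unknown output strings, and Neider et al. (2024) prove hardness results for fitting tree pattern transformations to examples. Those results concern finding a hypothesis of a prescribed form. Ours allow any hypothesis, and hold with a known dictionary and visible constituent boundaries.

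On the positive side, Lemay et al. (2010) learn deterministic top-down tree transducers from characteristic samples. Mayer et al. need only linearly many answers when their learner chooses its inputs. Our targets are one-state top-down transducers that neither copy nor delete, and the $n$ terms $\circ_i(0,1)$ identify them. Thus there is no conflict with these results, or with Clark's "double polynomial" bound, which asserts that helpful data exist. Our bounds show how much is lost when the data need not be helpful.

Several ingredients are borrowed. Revealing a function value while concealing its arguments is the aim of the protocols of Feige et al. (1994). The construction of Lemma 1 was suggested by the masking technique of Beaver (1991), with output addresses in the role of masks. Distinguishing children by size follows Sleator and Tarjan (1983). Learning by growing a linear span is classical (Helmbold et al., 1992; Li et al., 2008). Jansen and Pieterse (2019) use low-degree polynomials to bound the number of irredundant constraints, and Bessiere et al. (2020) relate chains of constraints to learning. The passage from local generators to hardness of prediction follows Applebaum and Raykov (2016) and Daniely and Vardi (2021). The new steps are Lemmas 1 and 3, which establish the matching relation between input length and degree.

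The bits $\theta_i$ resemble the word-order parameters studied by Gibson and Wexler (1994). In that vocabulary, Lemma 1 says that a sentence with a known analysis can express any Boolean condition on the parameters while expressing nothing further. Our sentences are highly repetitive, and we make no claim that natural data behave in this way.

The lower bounds survive two changes to the output. First, we may erase its operators, since $W_0$ and $W_1$ differ in their leftmost leaves. Second, we may retain nearly all the labels. Each level of $t_f$ uses only $\circ_{\mathsf s}$ and one operator $\circ_i$. Give each $\circ_i$ a twin known to be straight, use it in place of $\circ_{\mathsf s}$ on that level, and translate both twins as $\circ_i$. The output labels then depend only on depth and disclose nothing about $\theta$. So merging operator names in pairs is enough to pass from the linear bound of Proposition 1 to the lower bounds of Theorems 1 and 2.

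The upper bound needs the output tree shape, and Algorithm 1 predicts translations without producing an ITG. For efficient learners that may guess, the constant in the exponent remains undetermined. With $k=\lfloor\log_4\ell\rfloor$, our upper bound has exponent $k$, while the Applebaum–Lovett conjecture gives a lower bound with exponent about $k/41$.

## References

Applebaum, B. and Lovett, S. Algebraic attacks against random local functions and their countermeasures. In *Proceedings of STOC*, 2016.

Applebaum, B. and Raykov, P. Fast pseudorandom functions based on expander graphs. In *Proceedings of TCC*, 2016.

Beaver, D. Efficient multiparty protocols using circuit randomization. In *Proceedings of CRYPTO*, 1991.

Bessiere, C., Carbonnel, C., and Katsirelos, G. Chain length and CSPs learnable with few queries. In *Proceedings of AAAI*, 2020.

Clark, A. Inference of inversion transduction grammars. In *Proceedings of ICML*, 2011.

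Daniely, A. and Vardi, G. From local pseudorandom generators to hardness of learning. In *Proceedings of COLT*, 2021. arXiv:2101.08303.

Feige, U., Kilian, J., and Naor, M. A minimal model for secure computation. In *Proceedings of STOC*, 1994.

Gibson, E. and Wexler, K. Triggers. *Linguistic Inquiry*, 25(3), 1994.

Helmbold, D., Sloan, R., and Warmuth, M.K. Learning integer lattices. *SIAM Journal on Computing*, 21(2), 1992.

Jansen, B.M.P. and Pieterse, A. Optimal sparsification for some binary CSPs using low-degree polynomials. *ACM Transactions on Computation Theory*, 11(4), 2019.

Kearns, M. and Valiant, L. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41(1), 1994.

Lemay, A., Maneth, S., and Niehren, J. A learning algorithm for top-down XML transformations. In *Proceedings of PODS*, 2010.

Li, L., Littman, M.L., and Walsh, T.J. Knows what it knows: a framework for self-aware learning. In *Proceedings of ICML*, 2008.

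Littlestone, N. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2(4), 1988.

Mayer, M., Hamza, J., and Kunčak, V. Proactive synthesis of recursive tree-to-string functions from examples. In *Proceedings of ECOOP*, 2017. arXiv:1701.04288.

Neider, D., Sabellek, L., Schmidt, J., Vehlken, F., and Zeume, T. Learning tree pattern transformations. arXiv:2410.07708, 2024.

Oncina, J., García, P., and Vidal, E. Learning subsequential transducers for pattern recognition interpretation tasks. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 15, 1993.

Rivest, R.L. and Sloan, R. Learning complicated concepts reliably and usefully. In *Proceedings of AAAI*, 1988.

Sleator, D.D. and Tarjan, R.E. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26(3), 1983.

Wu, D. Stochastic inversion transduction grammars and bilingual parsing of parallel corpora. *Computational Linguistics*, 23(3), 1997.
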